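\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,dsfont,booktabs}
\usepackage[margin=2.4cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\id}{\mathds{1}}
\newcommand{\E}{\mathds{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\R}{\mathsf{R}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[An operator union bound and one-shot achievability]{An Operator Union Bound and a Short Proof of One-Shot Achievability for Classical-Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A classical coding theorem is usually proved by giving each codeword a binary test and applying the union bound. The quantum version of this step, the Hayashi--Nagaoka inequality, loses constant factors. Cheng obtained a one-shot bound without these factors by proving a trace inequality for the pretty-good measurement of the output states. We give a simpler proof of his theorem, which needs no trace inequality. If $T_1,\ldots,T_M$ are binary tests with sum $S$, then the operators $\Pi_m=4(\id+S)^{-1}T_m(\id+S)^{-1}$ sum to at most the identity and satisfy
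\[
\id-\Pi_m\leq(\id-T_m)+\sum\nolimits_{k\neq m}T_k .
\]
This follows from the parallelogram law and the scalar inequality $4s\leq(1+s)^2$. The classical random-coding calculation then gives Cheng's bound exactly, for finite- and infinite-dimensional outputs alike.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A classical-quantum (c-q) channel turns an input symbol $x$ into a quantum state $\rho_\B^x$. The Holevo--Schumacher--Westmoreland theorem \cite{Hol98,SW97} gives the rate at which many uses of such a channel can carry information. One-shot information theory asks a finer question: how small can the error probability be when one of $M$ messages is sent through a single use?

For a classical channel there is a standard recipe. Give each message $m$ a test $T_m$, and decode to a message whose test accepts. An error then requires that the correct test reject or that some other test accept. If $\Pi_m$ is the indicator of decoding to $m$, this reads
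\begin{align}\label{eq:union}
\id-\Pi_m\leq(\id-T_m)+\sum_{k\neq m}T_k .
\end{align}
The right-hand side is affine in the tests, so it is easy to average over a random codebook.

Quantum tests need not commute, and they must first be merged into one measurement. Hayashi and Nagaoka \cite[Lemma 2]{HN03} normalized them by the square root of $S=\sum_kT_k$ and proved that, for every $c>0$,
\begin{align}\label{eq:HN}
\id-S^{-1/2}T_mS^{-1/2}\leq(1+c)(\id-T_m)+(2+c+c^{-1})\sum_{k\neq m}T_k .
\end{align}
The coefficients persist in the resulting coding bounds \cite{HN03,WR12}, and similar ones arise in sequential decoding \cite{OMW19}.

Cheng \cite[Theorem 1]{Che23} showed that the coding bound needs no such coefficients. For any input distribution, with joint input-output state $\rho_{\X\B}$, some code of size $M$ has average error at most
\begin{align}\label{eq:cheng}
\Tr\left[\rho_{\X\B}\wedge(M-1)\rho_\X\otimes\rho_\B\right],
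\qquad A\wedge B:=\tfrac12\left(A+B-|A-B|\right).
\end{align}
His decoder is the pretty-good measurement (PGM) \cite{Bel75,HW94} of the output states. The main work lies in the trace inequality
\begin{align}\label{eq:trace}
\Tr\left[A(A+B)^{-1/2}B(A+B)^{-1/2}\right]\leq\Tr[A\wedge B],\qquad A,B\geq0,
\end{align}
which goes back to Barnum and Knill \cite{BK02}. Following Renes \cite{Ren17}, Cheng derived it from data processing for the collision divergence. Beigi and Tomamichel \cite{BT23} adapted this proof to an integral variant of the PGM, and Cheng and Liu \cite{CL25} identified the two-outcome form of that variant with a randomized Holevo--Helstrom measurement. The most elementary earlier route that we know is due to Wilde \cite[Lemma 2.1 and Proposition 2.2]{Wil26}, who proves \eqref{eq:trace} in finite dimension by two applications of the Cauchy--Schwarz inequality.

In this paper we observe that the classical recipe works as it stands once the tests are normalized differently. Replace $S^{1/2}$, the geometric mean of $\id$ and $S$, by their arithmetic mean:
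\begin{align}\label{eq:decoder}
\Pi_m:=\left(\frac{\id+S}{2}\right)^{-1}T_m\left(\frac{\id+S}{2}\right)^{-1}.
\end{align}
Then \eqref{eq:union} holds as an operator inequality for every finite family of quantum tests (Lemma~\ref{lemm:union}). To our knowledge this lemma is new. The resulting proof of \eqref{eq:cheng} has three features.
\begin{enumerate}[(I)]
\item Noncommutativity is dealt with in one line. No trace inequality, divergence, concavity property, or operator monotone function is used.
\item The only operator to be inverted is $\id+S\geq\id$. There are no support conditions, and infinite dimension needs no extra argument.
\item The intermediate bound does not mention the channel. It holds for each message and in every state.
\end{enumerate}

Section~\ref{sec:union} proves the operator union bound. Section~\ref{sec:main} deduces Cheng's theorem and compares the proofs. Section~\ref{sec:app} gives two further applications, and Section~\ref{sec:concl} concludes. Appendix~\ref{sec:PGM}, which the main proof does not use, treats the PGM itself and a refinement of \eqref{eq:cheng} stated in \cite{Che23}.

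\section{Binary Tests and the Operator Union Bound}\label{sec:union}

Hilbert spaces are separable and may be infinite-dimensional. A \emph{test} is an operator $0\leq T\leq\id$. A positive operator-valued measure (POVM) is a family of positive operators with sum $\id$.

For positive trace-class operators $A$ and $B$, let $T=\{A>B\}$ be the projection onto the positive spectral subspace of $A-B$. This is the Holevo--Helstrom test \cite{Hel67,Hol72}. Since $|A-B|=(A-B)(2T-\id)$, the definition of $A\wedge B$ gives
\begin{align}\label{eq:HH}
\Tr[A\wedge B]=\Tr[A(\id-T)]+\Tr[BT].
\end{align}
We will not need the optimality of this test.

\begin{lemm}[Operator union bound]\label{lemm:union}
Let $T_1,\ldots,T_M$ be tests, and put
\[
S:=\sum_{k=1}^MT_k,\qquad K:=2(\id+S)^{-1},\qquad\Pi_m:=KT_mK .
\]
Then $\Pi_m\geq0$, $\sum_m\Pi_m\leq\id$, and \eqref{eq:union} holds for every $m$.
\end{lemm}

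\begin{proof}
Clearly $\Pi_m\geq0$, and $\sum_m\Pi_m=SK^2\leq\id$ because $4s\leq(1+s)^2$. The operator $L:=SK$ is a real function of $S$ with $K+L=2\id$ and $L^2=S\cdot SK^2\leq S$. Hence
\begin{align}\label{eq:line}
2T_m=\tfrac12(K+L)T_m(K+L)
\overset{\text{(a)}}{\leq}KT_mK+LT_mL
\overset{\text{(b)}}{\leq}\Pi_m+S .
\end{align}
The two sides of (a) differ by $\frac12(K-L)T_m(K-L)\geq0$, and (b) is $LT_mL\leq L^2\leq S$. Thus $\id-\Pi_m\leq(\id-T_m)+(S-T_m)$, as claimed.
\end{proof}

To obtain a POVM, add the remainder $\id-\sum_m\Pi_m\geq0$ to $\Pi_1$. This preserves \eqref{eq:union}. We call the result the \emph{resolvent measurement} of $T_1,\ldots,T_M$.

\section{Main Result: A Short Proof of One-Shot Achievability}\label{sec:main}

\begin{defn}[Codes for a c-q channel]
Let $x\mapsto\rho_\B^x$ assign a density operator to each symbol of an alphabet $\X$. An \emph{$(M,\varepsilon)$-code} consists of codewords $x(1),\ldots,x(M)\in\X$ and a POVM $\{\Pi_m\}_{m=1}^M$ on $\B$ such that
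\[
\frac1M\sum_{m=1}^M\Tr\left[\rho_\B^{x(m)}(\id-\Pi_m)\right]\leq\varepsilon .
\]
\end{defn}

As in \cite{Che23}, an input distribution $p_\X$ is discrete, and $\rho_{\X\B}:=\sum_xp_\X(x)|x\rangle\langle x|\otimes\rho_\B^x$ has marginals $\rho_\X$ and $\rho_\B$. We use the following scheme.
\begin{itemize}
\item \textbf{Encoding.} Draw $x(1),\ldots,x(M)$ pairwise independently from $p_\X$.
\item \textbf{Decoding.} Put $T^x:=\{\rho_\B^x>(M-1)\rho_\B\}$, and perform the resolvent measurement of $T^{x(1)},\ldots,T^{x(M)}$.
\end{itemize}

\begin{theo}[{Cheng \cite[Theorem 1]{Che23}}]\label{theo:main}
For every c-q channel $x\mapsto\rho_\B^x$, every integer $M\geq1$, and every input distribution $p_\X$, there is an $(M,\varepsilon)$-code with
\begin{align}\label{eq:main}
\varepsilon\leq e:=\Tr\left[\rho_{\X\B}\wedge(M-1)\rho_\X\otimes\rho_\B\right].
\end{align}
\end{theo}

\begin{proof}
For each message $m$, the error probability averaged over the codebook satisfies
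\begin{align}
\E\Tr\left[\rho_\B^{x(m)}(\id-\Pi_m)\right]
&\overset{\text{(a)}}{\leq}\E\Tr\left[\rho_\B^{x(m)}\big(\id-T^{x(m)}\big)\right]+\sum_{k\neq m}\E\Tr\left[\rho_\B^{x(m)}T^{x(k)}\right]\notag\\
&\overset{\text{(b)}}{=}\sum_xp_\X(x)\Big(\Tr\left[\rho_\B^x(\id-T^x)\right]+(M-1)\Tr\left[\rho_\B T^x\right]\Big)\label{eq:avg}\\
&\overset{\text{(c)}}{=}\sum_xp_\X(x)\Tr\left[\rho_\B^x\wedge(M-1)\rho_\B\right]=e .\notag
\end{align}
Here (a) is Lemma~\ref{lemm:union}, (b) is pairwise independence, and (c) is \eqref{eq:HH}. The last equality holds because both operators in \eqref{eq:main} are block diagonal in $x$. Averaging over $m$, we see that some codebook has average error at most $e$.
\end{proof}

The proof is now complete. The remarks below comment on the statement and on the choice of decoder.

\begin{remark}[Order of quantifiers]
In \cite{Che23} the code is named before the distribution. For finite $\X$ this is the same assertion: $e$ is continuous in $p_\X$, and the code obtained from a minimizing distribution satisfies \eqref{eq:main} for all distributions. For infinite $\X$ a best code need not exist. The assertion is then that the infimum of the error over codes is at most $e$ for every $p_\X$, which Theorem~\ref{theo:main} also gives.
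\end{remark}

\begin{remark}[Why the arithmetic mean]
Suppose that $S$ is invertible, and repeat the two estimates in \eqref{eq:line} with $K=S^{-1/2}$ and $L=S^{1/2}$. They give $\frac12GT_mG\leq S^{-1/2}T_mS^{-1/2}+S$, where $G=S^{-1/2}+S^{1/2}\geq2\id$. For commuting operators this would suffice, but in general $G\geq2\id$ does not imply $GT_mG\geq4T_m$. Requiring $K+SK$ to \emph{equal} $2\id$ removes the obstacle and forces the choice \eqref{eq:decoder}.

The square-root normalization does violate \eqref{eq:union}. Take
\[
T_1=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
T_2=\frac19\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad\text{so that}\qquad
S^{-1/2}=\frac1{\sqrt{17}}\begin{pmatrix}4&-1\\-1&13\end{pmatrix}.
\]
Inequality \eqref{eq:union} would say $T_1-S^{-1/2}T_1S^{-1/2}\leq T_2$. The left-hand side has the eigenvalue $1/\sqrt{17}$, which exceeds $\|T_2\|=2/9$.
\end{remark}

\begin{remark}[The coefficients in Lemma~\ref{lemm:union}]\label{rem:sharp}
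Fix $M\geq2$, and suppose that every family of $M$ tests admits a POVM with $\id-\Pi_m\leq\alpha(\id-T_m)+\beta\sum_{k\neq m}T_k$ for all $m$. Taking all tests to be zero and summing over $m$ gives $\alpha\geq1-1/M$. Next take $T_m=|v_m\rangle\langle v_m|$ for unit vectors in $\mathbb{C}^{M-1}$ with $\langle v_m|v_k\rangle=-1/(M-1)$ for $k\neq m$. (Lee and Lami \cite{LL26} use this regular simplex to show that their pairwise error bound is sharp.) Then
\[
1=M-\sum_m\Tr\Pi_m\leq\sum_m\langle v_m|(\id-\Pi_m)|v_m\rangle\leq\frac{\beta M}{M-1},
\]
so $\beta\geq1-1/M$. Hence neither coefficient in \eqref{eq:union} can be replaced by a smaller constant independent of $M$.
\end{remark}

\subsection{Comparison to Existing Proofs}\label{sec:comparison}

The proofs listed in Table~\ref{table:comparison} all finish with an average over a random codebook. They differ in how they reach a bound that can be averaged.

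\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Proof & Decoder & Key estimate & Proved by\\
\midrule
Cheng \cite{Che23} & PGM & trace inequality \eqref{eq:trace} & data processing\\
Beigi--Tomamichel \cite{BT23} & integral PGM & analogue of \eqref{eq:trace} & data processing\\
Wilde \cite{Wil26} & PGM & trace inequality \eqref{eq:trace} & Cauchy--Schwarz, twice\\
This paper & resolvent & union bound \eqref{eq:union} & the line \eqref{eq:line}\\
\bottomrule
\end{tabular}
\medskip
\caption{Routes to Theorem~\ref{theo:main}. Those of \cite{BT23,Wil26} are written for finite dimension.}
\label{table:comparison}
\end{table}

Cheng applies data processing for the sandwiched R\'enyi divergence of order two to the pair $A\oplus B$ and $(A+B)\oplus(A+B)$. He then uses the concavity of $\Tr[A\wedge B]$ to average over the codebook. Beigi and Tomamichel proceed in the same way with another quadratic divergence.

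Wilde needs neither data processing nor concavity. He restricts to the support of $Z=A+B$ and expresses the left-hand side of \eqref{eq:trace} through the Hilbert--Schmidt norm of $Z^{-1/4}(A-B)Z^{-1/4}$. He bounds this norm from below by pairing with $Z^{1/4}WZ^{1/4}$, where $W$ is a unitary completion of the sign of $A-B$. A second Cauchy--Schwarz inequality controls the norm of that operator. Summing the resulting one-versus-rest bounds and exchanging the two message indices gives the ensemble average of \eqref{eq:union} for the PGM.

Lemma~\ref{lemm:union} replaces these steps by \eqref{eq:line}, and it yields \eqref{eq:union} before any state or average enters. In finite dimension, the existence of some POVM obeying \eqref{eq:union} can also be extracted from \cite[Proposition 2.2]{Wil26} by the minimax theorem. That route presupposes \eqref{eq:trace} and gives no formula for the POVM.

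The ingredients surrounding the lemma are old. Merging tests by a common normalization is the strategy of Hayashi and Nagaoka \cite{HN03}. Their proof of \eqref{eq:HN} also discards a positive square, as in step (a) of \eqref{eq:line}, and in addition uses the operator monotonicity of the square root. The calculation \eqref{eq:avg} is the classical one behind the dependence-testing bound \cite{PPV10}. Our contribution is the normalization \eqref{eq:decoder} and the fact that it satisfies \eqref{eq:union}.

\section{Applications to Other Packing Problems}\label{sec:app}

We illustrate the lemma with two more bounds from \cite[Section 4]{Che23}. There they are attained by the PGM, and here by the resolvent measurement.

\subsection{Entanglement-Assisted Communication}

The following is the decoding problem in the position-based coding of Anshu, Jain, and Warsi \cite{AJW19}.

\begin{prop}[One-shot packing]
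Let $\rho_{\R\B}$ and $\tau_\R$ be density operators, and put $\omega^m:=\rho_{\R_m\B}\otimes\bigotimes_{k\neq m}\tau_{\R_k}$ for $1\leq m\leq M$. There is a POVM on $\R_1\cdots\R_M\B$ such that, for every $m$,
\[
\Tr\left[\omega^m(\id-\Pi_m)\right]\leq\Tr\left[\rho_{\R\B}\wedge(M-1)\tau_\R\otimes\rho_\B\right].
\]
\end{prop}

\begin{proof}
Let $T_k$ act as $\{\rho_{\R\B}>(M-1)\tau_\R\otimes\rho_\B\}$ on $\R_k\B$ and as the identity elsewhere. The marginal of $\omega^m$ on $\R_k\B$ is $\rho_{\R\B}$ if $k=m$, and $\tau_\R\otimes\rho_\B$ otherwise. Evaluate \eqref{eq:union} in the state $\omega^m$ and apply \eqref{eq:HH}.
\end{proof}

Suppose that sender and receiver share $M$ copies of a state $\theta_{\R\A}$, and that message $m$ is sent by feeding $\A_m$ into a channel $\mathcal{N}_{\A\to\B}$. The receiver then holds $\omega^m$ with $\rho_{\R\B}=\mathcal{N}(\theta_{\R\A})$ and $\tau_\R=\theta_\R$. The proposition therefore gives the entanglement-assisted bound \cite[Theorem 2]{Che23}.

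\subsection{Data Compression with Quantum Side Information}

\begin{prop}
Let $\rho_{\X\B}$ be a c-q state with $\X$ finite. There is a map $h:\X\to\{1,\ldots,M\}$ such that $x$ can be recovered from $h(x)$ and $\B$ with average error at most $\Tr\left[\rho_{\X\B}\wedge\frac1M\id_\X\otimes\rho_\B\right]$.
\end{prop}

\begin{proof}
Choose the values of $h$ uniformly and pairwise independently. Given the index $j$, perform the resolvent measurement of the tests $T_x:=\{p_\X(x)\rho_\B^x>\rho_\B/M\}$ with $h(x)=j$. By Lemma~\ref{lemm:union}, the expected error is at most
\[
\sum_xp_\X(x)\Tr\left[\rho_\B^x(\id-T_x)\right]+\frac1M\sum_y\sum_{x\neq y}p_\X(x)\Tr\left[\rho_\B^xT_y\right].
\]
Now use $\sum_{x\neq y}p_\X(x)\rho_\B^x\leq\rho_\B$, apply \eqref{eq:HH} in each block, and fix an $h$ that is no worse than the average.
\end{proof}

\section{Conclusions}\label{sec:concl}

Any finite family of quantum tests can be merged into one explicit measurement that obeys the classical union bound. With this fact, Cheng's one-shot theorem has the same proof as its classical counterpart.

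Two questions remain.
\begin{itemize}
\item For fixed $M$, can both coefficients in \eqref{eq:union} be lowered to the value $1-1/M$ of Remark~\ref{rem:sharp}? For $M=2$ they can, by taking $\Pi_1=\frac12(\id+T_1-T_2)$ and $\Pi_2=\id-\Pi_1$.
\item The resolvent measurement never inverts small eigenvalues of $S$. Does this make it cheaper to implement than the PGM for codes of interest?
\end{itemize}

\appendix
\section{The Pretty-Good Measurement and a Refined Bound}\label{sec:PGM}

Theorem~\ref{theo:main} does not prescribe a decoder. Cheng's argument shows in addition that the PGM attains \eqref{eq:main}, and that $e$ can then be replaced by $e(1-e/M)$ \cite[Remark 2]{Che23}. We do not derive these two facts from Lemma~\ref{lemm:union}. For completeness we prove them by completing a square. The argument is a variant of Wilde's \cite[Lemma 2.1]{Wil26}.

\begin{prop}
For the random codebook of Section~\ref{sec:main} with PGM decoding, the expected error of each message is at most $e(1-e/M)$.
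\end{prop}

\begin{proof}
Write $\rho_m:=\rho_\B^{x(m)}$ and $Z:=\sum_k\rho_k$. The PGM elements $\Lambda_m$ are tests satisfying $Z^{1/2}\Lambda_mZ^{1/2}=\rho_m$; in any dimension, this relation defines them on the support of $Z$. For every bounded self-adjoint $H$,
\[
0\leq\big\|Z^{1/4}(\Lambda_m-H)Z^{1/4}\big\|_2^2
=\Tr[\rho_m\Lambda_m]-2\Tr[\rho_mH]+\Tr\big[(Z^{1/2}H)^2\big],
\]
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm. By Cauchy--Schwarz, the last term is at most $\Tr[ZH^2]$.

Take $H=b\id+(1-2b)T$, with $b$ real and $T=T^{x(m)}$. Since $T$ is a projection, $H^2=b^2\id+(1-2b)T$. Using $\Tr Z=M$, we obtain
\[
1-\Tr[\rho_m\Lambda_m]\leq(1-2b)\Big(\Tr[\rho_m(\id-T)]+\sum_{k\neq m}\Tr[\rho_kT]\Big)+Mb^2 .
\]
By pairwise independence, the expectation of the expression in large parentheses is \eqref{eq:avg}, which equals $e$. The choice $b=e/M$ gives the claim.
\end{proof}

\end{document}
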